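\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,algorithm,natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bs}{\bm{\beta}^{\star}}
\newcommand{\bo}{\bm{\beta}^{\circ}}
\newcommand{\bh}{\hat{\bm{\beta}}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\uu}{\bm{u}}
\newcommand{\e}{\bm{e}}
\newcommand{\HH}{\bm{H}}

\title{\bf Minimax Rates for One Coefficient of High-Dimensional Bernstein Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Bernstein support vector machine (BernSVM) of Kharoubi, Mkhadri and Oualkacha replaces the hinge loss by a $C^2$ quartic spline on a window of half-width $\delta$. It estimates an $s$-sparse vector of coefficients at the $\ell_2$ rate $r=\sqrt{s\log(p)/n}$. We determine how far this rate can be improved for a single coefficient. For sub-Gaussian predictors, a risk with quadratic growth and $3\le s\le p^{1/3}$, the minimax rate is $n^{-1/2}+\min(r,r^2/\delta^2)$. Hence one coefficient is as hard to estimate, or to test, as the whole vector once $\delta\lesssim(s\log(p)/n)^{1/4}$. For the Huberized hinge loss this happens for every $\delta$, so the second derivative of the BernSVM loss brings a statistical gain. Each further derivative brings another gain: for the $C^m$ Bernstein spline of degree $2m$, the exact rate is obtained by replacing $\delta^2$ with $\delta^{m/(m-1)}$. No convex loss within $\delta/4$ above the hinge loss does better than $n^{-1/2}+\min(r,r^2/\delta)$, and splines of logarithmic degree reach this limit up to a logarithmic factor. When the margin has a bounded density, the splines of every fixed degree reach it.
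\end{abstract}
{\bf Keywords}: SVM, Bernstein polynomial, Minimax lower bound, Debiased Lasso, Variable selection.

\section{Introduction}
Sparse support vector machines (SVM) serve both to classify and to identify the predictors that enter the classification rule. To compute them quickly, the hinge loss is often smoothed on a small window around its corner. The Huberized hinge loss \citep{yang2013} has one continuous derivative. \citet{kharoubi2023} used the Bernstein basis to construct the spline of least degree with two continuous derivatives, and called the resulting classifier BernSVM. The same quartic appears in the work of \citet{chaudhuri2011} on privacy, and it is the Epanechnikov case of the convoluted losses of \citet{wang2023}. The main theoretical result of \citet{kharoubi2023} is an $\ell_2$ error bound of order
$$r=\sqrt{s\log(p)/n}$$
for the $s$-sparse minimizer $\bs$ of the smoothed risk. The unsmoothed SVM has the same rate \citep{peng2016}. The $\ell_2$ theory therefore does not say whether the smoothness of the loss matters statistically.

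\noindent To decide whether a given predictor enters the rule, one needs a single coefficient, and there one expects to do much better than $r$. In linear regression, debiasing the Lasso \citep{zhang2014,vdg2014,javanmard2014} gives the rate $n^{-1/2}+r^2$, which \citet{cai2017} proved optimal. \citet{cai2023} treat generalized linear models with binary outcomes. For the SVM, \citet{lian2018} studied a debiased estimator, and \citet{rybak2025} and \citet{zhou2026} used convolution smoothing for inference. These works on the SVM target the minimizer of the hinge risk and give sufficient conditions, under regularity assumptions on the class densities. We know of no lower bound that describes how the accuracy attainable for one coefficient depends on the smoothing.

\noindent We find this dependence, up to constants, for the BernSVM loss and for the Bernstein splines of every order $m$. As in \citet{kharoubi2023}, the target is the minimizer of the risk of the loss being used. For $m\ge2$, the minimax rate is
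\begin{equation}\label{rate}
\frac1{\sqrt n}+\min\Big(r,\ \frac{r^2}{\delta^{m/(m-1)}}\Big).
\end{equation}
BernSVM is the case $m=2$. For the Huberized loss ($m=1$) and for the hinge loss, the rate is $r$, so no debiasing method can improve on the Lasso. We also prove that no convex smoothing can lower the exponent of $\delta$ in (\ref{rate}) below one.

\noindent The lower bounds come from one construction. A sparse vector of norm $cr$ cannot be detected, as is known from sparse testing and norm estimation \citep{baraud2002,collier2017}. Placed among the nuisance coefficients, it adds Gaussian noise of size $r$ to the margins. We let two small subpopulations receive different amounts of this noise, and we let the predictor of interest distinguish them. Its coefficient is then zero when the hidden vector is absent, and proportional to a second difference of the derivative of the loss when it is present. For a spline, the worst place for these subpopulations is near an end of the window. The matching upper bound is a one-step correction of the Lasso, with a Taylor remainder measured relative to the curvature of the loss, in the spirit of \citet{bach2010}.

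\noindent Section \ref{s2} introduces the losses and the estimator. Section \ref{s3} states the lower and upper bounds, and Section \ref{s4} uses them to compare the losses. Section \ref{s5} is a discussion. The longer proofs are in the Appendix.

\section{The Bernstein losses and the corrected BernSVM}\label{s2}
The data are $n$ independent copies of $(\bm x,y)\in\mathbb R^p\times\{-1,1\}$. We write $\z=y\bm x$ and, for a loss $\ell$, $R(\bb)=\E\,\ell(\z^\top\bb)$. There is no intercept. The hinge loss is $v(t)=(1-t)_+$. The letter $N$ denotes a standard normal variable independent of everything else, $\varphi_\sigma$ is the density of $\sigma N$, and $\e_j$ is the $j$-th basis vector.

\subsection{The approximation splines of degree $2m$}
For $0\le\delta\le2$, let $\mathcal L_\delta$ be the set of all convex functions $\ell$ with $v\le\ell\le v+\delta/4$. Thus $\mathcal L_0=\{v\}$. For an integer $m\ge1$ and $0<\delta\le2$, put $B_{m,\delta}(t)=\E(U-t)_+$, where $U$ has the density
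\begin{equation}\label{spline}
B''_{m,\delta}(t)=\frac{A_m}{\delta}\Big(1-\frac{(t-1)^2}{\delta^2}\Big)^{m-1}\mathbf 1_{\{|t-1|\le\delta\}}
\end{equation}
and $A_m$ is the normalizing constant. This density is a multiple of the central Bernstein polynomial $b_{m-1,2m-2}$, moved to the window $[1-\delta,1+\delta]$. The loss $B_{m,\delta}$ is of class $C^m$, has degree $2m$ on the window, and equals $v$ outside it. The case $m=1$ is the symmetric Huberized hinge loss. The case $m=2$, where $A_2=3/4$, is the BernSVM loss.

\begin{proposition}\label{p1}
We have $B_{m,\delta}\in\mathcal L_\delta$ and $1/2\le A_m\le\sqrt m$. Every $\ell\in\mathcal L_\delta$ has the form $\ell(t)=\ell(\infty)+\E(U-t)_+$, where
\begin{equation}\label{knot}
\E|U-1|\le\delta/2,\qquad \Prob(U>1/4)\ge1/3,\qquad \Prob(1/4<U\le4)\ge1/6 .
\end{equation}
\end{proposition}
\begin{proof}
The difference $B_{m,\delta}(t)-v(t)$ equals $\E(U-t)_+$ for $t\ge1$ and $\E(t-U)_+$ for $t\le1$. It lies between $0$ and $\E|U-1|/2$. The latter is at most $\delta/4$, because $|U-1|$ has a nonincreasing density on $[0,\delta]$. Also $2\ge A_m^{-1}\ge\int(1-mx^2)_+dx=4/(3\sqrt m)$.

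If $\ell\in\mathcal L_\delta$, its right derivative increases from $-1$ to $0$, so it equals $-\Prob(U>t)$ for some $U$. Integration gives the representation, together with $\E(U-1)_+=\ell(1)-\ell(\infty)\le\delta/4$ and $\E(1-U)_+=\ell(1)-(\ell-v)(-\infty)\le\delta/4$. By Markov's inequality, $\Prob(U\le1/4)\le2/3$ and $\Prob(U>4)\le1/6$.
\end{proof}

\noindent At distance $t\le\delta$ from an end of the window, the curvature (\ref{spline}) is of order $t^{m-1}/\delta^m$. It reaches order one at the distance
$$\tau=\delta^{m/(m-1)}\quad(m\ge2),\qquad\qquad\tau=0\quad(m=1).$$
This length governs the minimax rate. Note that $\tau\le2\delta$. We read $1/0$ as $+\infty$.

\subsection{An algorithm for one coefficient}
We take $\beta_1^\star$ as the coefficient of interest. Algorithm \ref{al1} corrects the Lasso along a direction $\bar\uu$ that approximately solves $\HH\uu=\e_1$, where $\HH$ is the population Hessian at the Lasso estimate. Since we assume no sparsity of $\HH^{-1}$, we compute $\bar\uu$ by the approachability method of \citet{blackwell1956}, with an exponential potential \citep{cesa2006}. The constants $K$ and $\kappa$ are those of Section \ref{s3}.

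\begin{algorithm}[H]
Let $\ell=B_{m,\delta}$, and split the sample into three parts of size $n_0=\lfloor n/3\rfloor$. Put $\lambda=C_1K\sqrt{\log(p)/n_0}$, with $C_1$ a large absolute constant. Put $b=2+K^2A_m/(\kappa\delta)$ and $\gamma=b^{-1}\sqrt{\log(p)/n_0}$.
\begin{enumerate}
\item On the first part, compute a minimizer $\bh$ of $n_0^{-1}\sum_i\ell(\z_i^\top\bb)+\lambda\|\bb\|_1$.
\item On the second part, start from $\bm S_0=\bm0$ and compute, for $i=1,\ldots,n_0$,
$$\bm w_i=\sinh(\gamma\bm S_{i-1}),\quad \uu_i=-\frac{\bm w_i}{\kappa\|\bm w_i\|_2},\quad \bm S_i=\bm S_{i-1}+\ell''(\z_i^\top\bh)\,\z_i\z_i^\top\uu_i-\e_1 .$$
Here $\sinh$ acts on each coordinate, and $\uu_i=\bm0$ if $\bm w_i=\bm0$. Let $\bar\uu=n_0^{-1}\sum_i\uu_i$.
\item On the third part, compute $\hat\theta=\hat\beta_1-n_0^{-1}\sum_i\ell'(\z_i^\top\bh)\,\z_i^\top\bar\uu$.
\end{enumerate}
\caption{The corrected BernSVM estimator of $\beta^\star_1$.}\label{al1}
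\end{algorithm}

\section{Theoretical limits for one coefficient}\label{s3}
We consider the following assumptions.
\begin{itemize}
\item[\textbf{A1:}] For every unit vector $\uu$, $\E\exp\{(\z^\top\uu)^2/K^2\}\le2$.
\item[\textbf{A2:}] The risk has a minimizer $\bs$ with at most $s$ nonzero entries, and
$$\mathcal D(\h):=R(\bs+\h)-R(\bs)\ge\kappa\|\h\|_2^2\quad\text{whenever }\|\h\|_2\le1/4 .$$
\item[\textbf{A3:}] For every unit vector $\uu$ and every interval $I$,
$$\E\big[\mathbf 1_{\{\z^\top\bs\in I\}}\exp\{(\z^\top\uu)^2/K^2\}\big]\le D|I| .$$
\end{itemize}
Let $\mathcal P_\ell$ be the set of laws satisfying \textbf{A1} and \textbf{A2}, and let $\mathcal P'_\ell$ be the subset that also satisfies \textbf{A3}. Assumption \textbf{A2} plays the role of restricted strong convexity in \citet{kharoubi2023}. It is stated for the population risk so that it makes sense for every loss. Assumption \textbf{A3} says that the margin has a bounded density, with a sub-Gaussian weight. \citet{kharoubi2023} do not bound the densities, so $\mathcal P_\ell$ is the class closer to their setting.

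We fix $K\ge K_0$, $0<\kappa\le\kappa_0$ and $D\ge D_0$, where $K_0,\kappa_0,D_0$ are absolute constants from Appendix A. Throughout, we assume
$$3\le s\le p^{1/3}\qquad\text{and}\qquad r=\sqrt{s\log(p)/n}\le c_0,$$
where $c_0\le1$ is small in terms of $K$ and $\kappa$. The positive constants $c,C$ are absolute in the lower bounds and depend only on $K,\kappa,D$ in the upper bounds. Dependence on $m$ is always displayed, and no constant depends on $\delta$.

\begin{definition}
The minimax error $\mathcal E(\mathcal P)$ is the infimum of the numbers $t$ such that some estimator is within $t$ of $\beta_1^\star$ with probability at least $9/10$ under every law in $\mathcal P$. A level $\psi$ is undetectable in $\mathcal P$ if there are a law $P_0\in\mathcal P$ with $\beta_1^\star=0$ and finitely many laws $P_J\in\mathcal P$ with $|\beta_1^\star|\ge\psi$, such that $P_0^{\otimes n}$ is within total variation distance $1/10$ of the average of the $P_J^{\otimes n}$.
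\end{definition}

\noindent If $\psi$ is undetectable, the two maximal error probabilities of any test of $\beta_1^\star=0$ against $|\beta_1^\star|\ge\psi$ add up to at least $9/10$. Thresholding an estimator at $\psi/2$ then shows that $\mathcal E(\mathcal P)\ge\psi/2$.

\subsection{Lower bounds}
The first lemma reduces the problem to the choice of a distribution of margins on the real line.

\begin{lemma}\label{l1}
There is an absolute constant $0<c_1\le1/200$ with the following property. Let $\ell\in\mathcal L_2$, $\rho=c_1r$ and $0<\epsilon\le1/2000$. Let $T$ be a random variable with $|T|\le30$, and put $F_\sigma(t)=\E\,\ell(T+\sigma\rho N+t)$. Suppose that
\begin{equation}\label{curv}
\epsilon F''_\sigma(t)\le e^{|t|/\rho}\qquad\text{for all }t\in\mathbb R\text{ and }\sigma\in\{2,3\}.
\end{equation}
Let $\Delta=\epsilon|F_3'(0)-F_2'(0)|$. Then $c(n^{-1/2}+\Delta)$ is undetectable in $\mathcal P_\ell$. If $T$ has a density bounded by $1$, this level is undetectable in $\mathcal P'_\ell$.
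\end{lemma}
\noindent The proof is in Appendix A. The laws used there are mixtures of nondegenerate Gaussian laws, so their class densities are continuous. A uniform variable $T$ gives a bound that holds for every smoothing.

\begin{theorem}\label{T1}
For every $0\le\delta\le2$ and every $\ell\in\mathcal L_\delta$, the level
$$c\,\big\{n^{-1/2}+\min(r,\ r^2/\delta)\big\}$$
is undetectable in $\mathcal P'_\ell$, and hence in $\mathcal P_\ell$.
\end{theorem}

\noindent For a spline, a constant $T$ close to an end of the window gives more.

\begin{theorem}\label{T2}
Let $\ell=B_{m,\delta}$, with $m\ge1$ and $0<\delta\le2$. There is a constant $c(m)>0$ such that
$$c(m)\,\big\{n^{-1/2}+\min(r,\ r^2/\tau)\big\}$$
is undetectable in $\mathcal P_\ell$.
\end{theorem}
\noindent Both theorems are proved in Appendix B.

\begin{rem}
Taking $\epsilon=\eta=0$ in Appendix A gives indistinguishable laws whose minimizers are at $\ell_2$ distance at least $\rho$. So the rate $r$ for the whole vector cannot be improved for any $\ell\in\mathcal L_2$, as one would expect. Theorems \ref{T1} and \ref{T2} show how much of this error can be forced into one coordinate chosen in advance.
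\end{rem}

\subsection{Matching upper bounds}
We need three lemmas. The first is the usual Lasso bound for a Lipschitz loss, and its proof follows \citet{vdg2008}.

\begin{lemma}\label{l2}
Let $\ell\in\mathcal L_2$ and assume \textbf{A1} and \textbf{A2}. With probability at least $1-p^{-2}$, the error $\h=\bh-\bs$ of Step 1 satisfies
\begin{equation}\label{pilot}
\|\h\|_2\le Cr,\qquad\|\h\|_1\le C\sqrt s\,r,\qquad\mathcal D(\h)\le Cr^2 .
\end{equation}
\end{lemma}

\noindent For $\ell=B_{m,\delta}$, write $\HH(\bb)=\E[\ell''(\z^\top\bb)\z\z^\top]$, and put
$$\Gamma=m^{3/2}/\tau\ \text{ for the class }\mathcal P_\ell,\qquad\Gamma=\sqrt m/\delta\ \text{ for the class }\mathcal P'_\ell .$$
The next lemma produces the exponent $m/(m-1)$. Bounding $\ell'''$ by its maximum would only give the exponent $2$, whatever the order $m\ge2$.

\begin{lemma}\label{l3}
There is a constant $0<c_2\le1$ such that, in either class, if $\Gamma r\le c_2$ and $\h$ satisfies (\ref{pilot}), then
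$$\HH(\bs+\h)\succeq\kappa\bm I\qquad\text{and}\qquad\|\nabla R(\bs+\h)-\HH(\bs+\h)\h\|_2\le C\,\Gamma r^2 .$$
\end{lemma}

\begin{lemma}\label{l4}
Assume \textbf{A1}, condition on $\bh$, and suppose that $\HH(\bh)\succeq\kappa\bm I$. Then $\|\bar\uu\|_2\le1/\kappa$ and, with probability at least $1-2p^{-2}$,
$$\|\HH(\bh)\bar\uu-\e_1\|_\infty\le10\,b\sqrt{\log(p)/n_0}.$$
\end{lemma}

\begin{theorem}\label{T3}
Let $\ell=B_{m,\delta}$, and take either class with its value of $\Gamma$. Let $\tilde\theta=\hat\theta$ if $\Gamma r\le c_2$, and $\tilde\theta=\hat\beta_1$ otherwise. Under every law in the class and for every $t\ge1$,
$$|\tilde\theta-\beta_1^\star|\le C\,\big\{t\,n^{-1/2}+\min(r,\ \Gamma r^2)\big\}$$
with probability at least $1-3p^{-2}-2e^{-t^2}$.
\end{theorem}
\noindent Lemma \ref{l2} is proved in Appendix C, Lemma \ref{l3} in Appendix D, and Lemma \ref{l4} and Theorem \ref{T3} in Appendix E.

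\section{Comparison of the loss functions}\label{s4}
We write $\asymp_m$ for equality up to factors that depend only on $m,K,\kappa,D$.

\begin{corollary}\label{cor}
For the hinge loss, both $\mathcal E(\mathcal P_v)$ and $\mathcal E(\mathcal P'_v)$ are of order $r$. For $\ell=B_{m,\delta}$,
$$\mathcal E(\mathcal P_\ell)\asymp_m n^{-1/2}+\min(r,r^2/\tau),\qquad\mathcal E(\mathcal P'_\ell)\asymp_m n^{-1/2}+\min(r,r^2/\delta).$$
Moreover, for $0<\delta\le2$,
$$c\Big\{\frac1{\sqrt n}+\min\Big(r,\frac{r^2}\delta\Big)\Big\}\le\inf_{\ell\in\mathcal L_\delta}\mathcal E(\mathcal P_\ell)\le C\Big\{\frac1{\sqrt n}+\min\Big(r,\frac{r^2\log^{3/2}(4/\delta)}\delta\Big)\Big\}.$$
\end{corollary}
\begin{proof}
The lower bounds are Theorems \ref{T1} and \ref{T2}. The upper bounds are Lemma \ref{l2} for the hinge loss and Theorem \ref{T3}, with $t=2$, for the splines. For the last one take $m=2+\lceil\log(2/\delta)\rceil$, so that $\tau\ge\delta/e$ and $m\le C\log(4/\delta)$.
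\end{proof}

\noindent Table \ref{tab} lists the consequences for fixed $m$ as $s\log p\to\infty$. The conditions in its last two columns are necessary and sufficient.

\begin{table}[H]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Loss and class & Term added to $n^{-1/2}$ & Rate $n^{-1/2}$ attainable & No gain over $r$\\
\hline
Hinge, $\mathcal P_v$ or $\mathcal P_v'$ & $r$ & never & always\\
Huberized, $\mathcal P_\ell$ & $r$ & never & always\\
BernSVM, $\mathcal P_\ell$ & $\min(r,r^2/\delta^2)$ & $s\log p\lesssim\delta^2\sqrt n$ & $\delta\lesssim r^{1/2}$\\
Order $m\ge2$, $\mathcal P_\ell$ & $\min(r,r^2/\delta^{m/(m-1)})$ & $s\log p\lesssim\delta^{m/(m-1)}\sqrt n$ & $\delta\lesssim r^{1-1/m}$\\
Order $m\ge1$, $\mathcal P'_\ell$ & $\min(r,r^2/\delta)$ & $s\log p\lesssim\delta\sqrt n$ & $\delta\lesssim r$\\
\hline
\end{tabular}
\caption{Minimax rates for one coefficient.}\label{tab}
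\end{table}

\noindent $\bullet$ For fixed $\delta$, BernSVM has the rate $n^{-1/2}+r^2$ of linear regression. The Huberized loss does not admit the rate $n^{-1/2}$ even when $s=3$.

\noindent $\bullet$ For $\delta=(s\log(p)/n)^{1/4}$, the added term is $r$ for BernSVM and $r^{5/4}$ for the spline of degree six. It is at least of order $r^{3/2}$ for every loss in $\mathcal L_\delta$.

\noindent $\bullet$ The majorization algorithms of \citet{kharoubi2023} use only $\ell'$ and an upper bound on $\ell''$. Passing from degree four to degree six raises this bound only from $3/(4\delta)$ to $15/(16\delta)$.

\section{Discussion}\label{s5}
The hinge, Huberized and Bernstein losses share the same minimax rate for the whole vector, but their rates for one coefficient differ by powers of $n$. Without a bound on the density of the margin, two continuous derivatives are the least that allow a spline of this family to improve on the Lasso. They are enough for fixed $\delta$, but higher degrees are better when $\delta\to0$. A bounded density of the margin removes the differences between the splines, and leaves the term $\min(r,r^2/\delta)$ that no convex smoothing avoids.

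These are worst-case statements, and each loss is judged on its own population minimizer. The hard laws depend on $n$ and have densities that vary on the scale $r$. They therefore do not contradict the results on inference under uniformly smooth densities cited in the introduction. The estimator of Theorem \ref{T3} uses the constants of the class, and it uses $s$ to decide whether to apply the correction. We have not treated the range $s>p^{1/3}$, and we do not know the exact logarithmic factor in the last display of Corollary \ref{cor}.

\section{Appendix}
\subsection{Appendix A}
\begin{proof}[Proof of Lemma \ref{l1}]
The constants $C$ in this proof do not depend on $c_1$. Let $G(t)=\E\,\ell(t+N/20)$. Then $-G'(t)=\Prob(U>t+N/20)$ and $G''(t)=\E\varphi_{1/20}(U-t)$. By (\ref{knot}),
\begin{equation}\label{G}
0\le G''\le8,\qquad\qquad 1/6\le-G'(t)\le1\quad\text{for }t\le1/4 .
\end{equation}

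\emph{Step 1: the laws.} Write $\z=(z_1,z_2,\z')$ with $\z'\in\mathbb R^{p-2}$. Let $k=s-2$. For a set $J$ of $k$ coordinates of $\z'$, let $\bm a_J=\mathbf 1_J/\sqrt k$. In each of the following laws the three blocks are independent:
$$
\begin{array}{c|ccc}
 & z_1 & z_2 & \z'\\ \hline
Q_0 & \mathcal N(0,1) & \mathcal N(\mu-\rho\nu,\ 1/400-\rho^2) & \mathcal N(\bm0,\bm I)\\
Q_J & \mathcal N(\eta,1) & \mathcal N(\mu-\rho\nu,\ 1/400-\rho^2) & \mathcal N(\nu\bm a_J,\bm I)\\
Q_- & \mathcal N(-1,1) & T+\rho N & \mathcal N(\bm0,3\bm I)\\
Q_+ & \mathcal N(1,1) & T+\rho N & \mathcal N(\bm0,8\bm I)
\end{array}
$$
The numbers $\mu,\nu,\eta$ are chosen in Step 2 and do not depend on $J$. Put
$$P_0=(1-\epsilon)Q_0+\frac\epsilon2(Q_-+Q_+),\qquad P_J=(1-\epsilon)Q_J+\frac\epsilon2(Q_-+Q_+).$$
To obtain laws of $(\bm x,y)$, take a fair sign $y$ independent of $\z$ and set $\bm x=y\z$. The corresponding risks $R_0$ and $R_J$ are smooth away from the origin. In each component, $\z$ is a bounded vector plus a centered Gaussian vector with covariance at most $8\bm I$. So \textbf{A1} holds with an absolute $K_0$.

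\emph{Step 2: the gradient at a reference point.} Let $\bo=(0,1,\rho\bm a_J)$. Under $Q_J$, $Q_-$ and $Q_+$, the margin $\z^\top\bo$ is independent of $z_1$. It is distributed as $\mu+N/20$, $M_2=T+2\rho N$ and $M_3=T+3\rho N$, respectively. Gaussian integration by parts gives
\begin{align}
\bo{}^\top\nabla R_J(\bo)&=(1-\epsilon)\Big\{\mu G'(\mu)+\frac{G''(\mu)}{400}\Big\}+\frac\epsilon2\sum_{\sigma=2,3}\E[M_\sigma\ell'(M_\sigma)],\label{g1}\\
\nabla_{3,\ldots,p}R_J(\bo)&=\Big[(1-\epsilon)\{\nu G'(\mu)+\rho G''(\mu)\}+\frac{\epsilon\rho}2\{3F_2''(0)+8F_3''(0)\}\Big]\bm a_J,\label{g2}\\
g:=\partial_1R_J(\bo)&=(1-\epsilon)\eta\,G'(\mu)+\frac\epsilon2\{F_3'(0)-F_2'(0)\}.\label{g3}
\end{align}
By (\ref{G}), the braces in (\ref{g1}) are at least $1/6$ at $\mu=-1$ and at most $-1/24+1/50<-1/50$ at $\mu=1/4$. The last term of (\ref{g1}) does not depend on $\mu,\nu,\eta$, and its absolute value is at most $31\epsilon<(1-\epsilon)/50$. Hence some $\mu\in[-1,1/4]$ makes (\ref{g1}) vanish.

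Next choose $\nu$ so that (\ref{g2}) vanishes. By (\ref{curv}) and (\ref{G}), $0\le\nu\le114\rho$. Finally take $\eta=\pm c_1/\sqrt n$, with the sign for which the two terms of (\ref{g3}) agree in sign. Then $|\eta|\le\rho$. Since $F_3'(0)=\E F_2'(\sqrt5\rho N)$, condition (\ref{curv}) gives $\Delta\le\rho\,\E e^{\sqrt5|N|}$. As $\beta_1^\circ=0$ and $\beta_2^\circ=1$, we have obtained
\begin{equation}\label{grad}
\nabla R_J(\bo)=g\,\e_1,\qquad\frac{c_1}{12\sqrt n}+\frac\Delta2\le|g|\le C\rho .
\end{equation}
The $\chi^2$ divergence of $Q_J$ from $Q_0$ is $e^{\eta^2+\nu^2}-1\le C\rho^2$. For a unit vector $\uu$, apply the Cauchy--Schwarz inequality to the difference of the means of $\ell'(\z^\top\bo)\z^\top\uu$ under these two laws. This shows that $\|\nabla R_0(\bo)\|_2\le C\rho$ as well.

\emph{Step 3: quadratic growth.} Let $\z$ follow $Q_0$ or $Q_J$. Its mean $\bm m$ and covariance $\bm\Sigma$ satisfy $\|\bm m\|_2\le2$ and $(3/1600)\bm I\preceq\bm\Sigma\preceq\bm I$. Let $\|\bb-\e_2\|_2\le1/2$, and let $f$ be the Gaussian density of $\z^\top\bb$. Then $f\ge c$ on $[1/4,4]$. The second derivative of $\E\,\ell(\z^\top\bb)$ in a direction $\h$ is
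$$\E[f(U)\,q(U)],\qquad\text{where }q(t)=\E[(\z^\top\h)^2\mid\z^\top\bb=t].$$
This is the usual formula for the Hessian of the hinge risk \citep{koo2008}, averaged over the position $U$ of the corner.

Write $\h=\alpha\bb+\h'$ with $\bb^\top\bm\Sigma\h'=0$. Then $q(t)=(\alpha t+\bm m^\top\h')^2+\h'^\top\bm\Sigma\h'$. For $t\ge1/4$ we have $|\alpha|\le4|\alpha t+\bm m^\top\h'|+8\|\h'\|_2$, and so $q(t)\ge c\|\h\|_2^2$. By (\ref{knot}), the second derivative is at least $4\kappa_0\|\h\|_2^2$ for an absolute $\kappa_0>0$. The components $Q_\pm$ contribute convex functions. Therefore the Hessians of $R_0$ and $R_J$ are at least $2\kappa_0\bm I$ on the ball $\|\bb-\e_2\|_2\le1/2$.

On the sphere of radius $1/8$ around $\bo$, each risk exceeds its value at $\bo$ by at least $\kappa_0/64-C\rho/8$, which is positive for small $c_1$. So each risk has a unique minimizer, this minimizer is within $1/4$ of $\e_2$, and the growth condition of \textbf{A2} holds.

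\emph{Step 4: the minimizers.} The risk $R_0$ is even in the last block of $\bb$. When that block is zero, $R_0$ is also even in $\beta_1$, because changing the sign of $z_1$ exchanges the laws of $(z_1,z_2)$ under $Q_-$ and $Q_+$. By uniqueness, the minimizer of $R_0$ is a multiple of $\e_2$. In particular, $\beta_1^\star=0$ under $P_0$.

The risk $R_J$ is invariant under the orthogonal maps of the last block that fix $\bm a_J$. The last block of its minimizer $\bs$ is thus a multiple of $\bm a_J$, and $\bs$ is $s$-sparse. Now consider
$$R_J(\bo+\theta\e_1)=(1-\epsilon)\E_{Q_J}G(\mu+\theta z_1)+\frac\epsilon2\E_{Q_-}F_2(\theta z_1)+\frac\epsilon2\E_{Q_+}F_3(\theta z_1).$$
For $|\theta|\le\rho$, (\ref{curv}) and (\ref{G}) bound its second derivative by $8\E_{Q_J}z_1^2+\E_{Q_+}[z_1^2e^{|z_1|}]\le C_2$. Enlarge $C_2$ so that $|g|\le C_2\rho$. Convexity and (\ref{grad}) on one side, and the choice $\theta=-g/C_2$ on the other, give
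$$R_J(\bo)+g\beta_1^\star\le R_J(\bs)\le R_J(\bo)-\frac{g^2}{2C_2}.$$
Hence $|\beta_1^\star|\ge|g|/(2C_2)\ge c(n^{-1/2}+\Delta)$ under $P_J$.

\emph{Step 5: total variation.} Reveal the mixture component of each observation, which can only increase the distance. For one observation, the product of the likelihood ratios of $P_J$ and $P_{J'}$ then has $P_0$-mean
$$\epsilon+(1-\epsilon)\exp(\eta^2+\nu^2|J\cap J'|/k)\le\exp(\eta^2+\nu^2|J\cap J'|/k).$$
Put $a=n\nu^2/k$. Since $s\le3k$, we have $a\le\xi\log(p)/3$ with $\xi=Cc_1^2\le1$. By convexity, $e^a-1\le\xi p^{1/3}$. Let $J,J'$ be independent and uniform. The mean of a convex function of a sum sampled without replacement is at most its mean under sampling with replacement \citep[Theorem 4]{hoeffding1963}. So the $\chi^2$ divergence of the average of the $P_J^{\otimes n}$ from $P_0^{\otimes n}$ satisfies
$$1+\chi^2\le e^{c_1^2}\,\E e^{a|J\cap J'|}\le\exp\Big\{c_1^2+\frac{k^2(e^a-1)}{p-2}\Big\}\le e^{c_1^2+2\xi},$$
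where we used $k\le p^{1/3}$ and $p\ge27$. For small $c_1$, the total variation distance is at most $1/10$.

\emph{Step 6: Assumption \textbf{A3}.} Suppose that $T$ has a density bounded by $1$. The density of $T+\rho N$ at $t$ is then at most $\Prob(|t-\rho N|\le30)$. So, for $K_0$ large, the density of $z_2$ at $t$ is at most $Ce^{-2t^2/K_0^2}$ in every component. Use
$$(\z^\top\uu)^2\le2z_2^2+2\Big(\sum_{j\ne2}z_ju_j\Big)^2$$
and integrate over $z_2$ first. Since $\beta_2^\star\ge3/4$, the event $\z^\top\bs\in I$ confines $z_2$ to an interval of length at most $4|I|/3$. The remaining Gaussian expectation is bounded. This gives \textbf{A3} with an absolute $D_0$.
\end{proof}

\subsection{Appendix B}
\begin{proof}[Proof of Theorem \ref{T1}]
We have $\partial_\sigma\E(a-\sigma\rho N)_+=\sigma\rho^2\varphi_{\sigma\rho}(a)$. Therefore
$$\E\,\ell(t+3\rho N)-\E\,\ell(t+2\rho N)=\rho^2\int_2^3\sigma\,\E\varphi_{\sigma\rho}(U-t)\,d\sigma=\frac{5\rho^2}2f(t).$$
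Here $f$ is the continuous density of $U+S\rho N$, where $S$ is an independent variable with density $2\sigma/5$ on $[2,3]$.

Put $\bar\delta=\delta+6\rho\le3$. By (\ref{knot}), $\E|U+S\rho N-1|\le\bar\delta/2$, so $f$ has mass at least $1/2$ on $[1-\bar\delta,1+\bar\delta]$. This interval thus contains a point $t_0$ with $f(t_0)\ge1/(4\bar\delta)\ge1/12$. Since $f$ is a density, there is also a point $t_1\in[t_0+1,t_0+25]$ with $f(t_1)\le1/24\le f(t_0)/2$.

Let $T$ be uniform on $[t_0,t_1]$, and let $\epsilon=1/2000$. Then $|T|\le30$, and $T$ has a density bounded by $1$. The function $F_\sigma''$ is the density of $U-T-\sigma\rho N$, so it is bounded by $1$ and (\ref{curv}) holds. Moreover,
$$F_\sigma'(0)=\frac{\E\,\ell(t_1+\sigma\rho N)-\E\,\ell(t_0+\sigma\rho N)}{t_1-t_0}.$$
It follows that
$$\Delta=\frac{5\epsilon\rho^2}2\cdot\frac{f(t_0)-f(t_1)}{t_1-t_0}\ge\frac{\epsilon\rho^2}{80\bar\delta}\ge c\min(r,r^2/\delta),$$
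and Lemma \ref{l1} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If $\rho>\delta/2$, then $\delta\le r$, and Theorem \ref{T1} already gives the level $c(n^{-1/2}+r)$. Assume that $\rho\le\delta/2$. Put
$$u=\max(\rho,\tau/4)\le\delta/2,\qquad T=1-\delta+u,\qquad\omega(t)=\ell''(1-\delta+t).$$
Thus $\omega(t)=(A_m/\delta)\{t(2\delta-t)/\delta^2\}^{m-1}$ on $[0,2\delta]$, and $\omega=0$ elsewhere.

We first choose $\epsilon$. We have $\omega(u)\ge A_mu^{m-1}/\delta^m\ge4^{-m}$. For $m\ge2$ the last inequality uses $\tau^{m-1}=\delta^m$, and for $m=1$ it uses $\delta\le2$. Also $\omega(t)\le\omega(u)(2|t|/u)^{m-1}$ for all $t$. As $u\ge\rho$, for $\sigma\le3$ we get
$$F_\sigma''(t)=\E\,\omega(u+t+\sigma\rho N)\le2^{m-1}\omega(u)\,\E\big(1+|t|/\rho+3|N|\big)^{m-1}\le C(m)\,\omega(u)\,e^{|t|/\rho}.$$
Take $\epsilon=c'(m)/\omega(u)$, where $c'(m)=\min\{4^{-m}/2000,\ 1/C(m)\}$. Then $\epsilon\le1/2000$, and (\ref{curv}) holds.

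We now bound $\Delta$. The Stieltjes measure $d\omega$ is nonnegative on $[0,\delta]$ and odd about $\delta$. Hence
$$F_\sigma'''(0)=\int_{[0,\delta]}\big\{\varphi_{\sigma\rho}(t-u)-\varphi_{\sigma\rho}(2\delta-t-u)\big\}\,d\omega(t).$$
The integrand is nonnegative, because $|t-u|\le2\delta-t-u$. For $t\in[u-\rho,u]$ and $2\le\sigma\le3$, it is at least $\varphi_{\sigma\rho}(\rho)-\varphi_{\sigma\rho}(2\rho)\ge c/\rho$.

The $d\omega$-measure of $[u-\rho,u]$ is at least $\omega(u)\rho/(2u)$. Indeed, for $m=1$ we have $u=\rho$, and the interval contains the jump of $\omega$ at $0$. For $m\ge2$,
$$\frac{\omega(u-\rho)}{\omega(u)}\le\frac{(u-\rho)(2\delta-u+\rho)}{u(2\delta-u)}=1-\frac{\rho(2\delta-2u+\rho)}{u(2\delta-u)}\le1-\frac\rho{2u}.$$
Thus $F_\sigma'''(0)\ge c\,\omega(u)/u$. The heat equation $\partial_\sigma F_\sigma'=\sigma\rho^2F_\sigma'''$ now gives
$$\Delta=\epsilon\rho^2\int_2^3\sigma F_\sigma'''(0)\,d\sigma\ge c\,c'(m)\frac{\rho^2}u\ge c(m)\min(r,r^2/\tau),$$
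and Lemma \ref{l1} applies.
\end{proof}

\subsection{Appendix C}
\begin{proof}[Proof of Lemma \ref{l2}]
Let $\hat R$ be the empirical risk on the first part of the sample. Put $M=8\lambda s/\kappa$ and
$$Z=\sup_{\|\h\|_1\le M}\big|\hat R(\bs+\h)-\hat R(\bs)-\mathcal D(\h)\big|.$$
The loss is $1$-Lipschitz. Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{ledoux1991} each cost a factor $2$ inside an increasing convex function. With independent signs $\varepsilon_i$, they give, for every $a>0$,
$$\E e^{aZ}\le\E\exp\Big(4aM\Big\|n_0^{-1}\sum_i\varepsilon_i\z_i\Big\|_\infty\Big)\le2p\exp(C'a^2M^2K^2/n_0),$$
where $C'$ is absolute. For $C_1$ large, it follows that $Z\le\lambda M/4$ with probability at least $1-p^{-2}$. We work on this event.

Let $\tilde\h=t(\bh-\bs)$, where $t\in(0,1]$ is the largest number with $\|\tilde\h\|_1\le M$ and $\|\tilde\h\|_2\le1/4$. By convexity, the penalized objective at $\bs+\tilde\h$ is at most its value at $\bs$. The sparsity of $\bs$ then yields
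$$\mathcal D(\tilde\h)+\lambda\|\tilde\h\|_1\le Z+2\lambda\sqrt s\,\|\tilde\h\|_2\le\frac{\lambda M}2+\frac\kappa2\|\tilde\h\|_2^2 .$$
By \textbf{A2}, we get $\|\tilde\h\|_1\le M/2$ and $\kappa\|\tilde\h\|_2^2\le\mathcal D(\tilde\h)\le\lambda M\le Cr^2$. For small $c_0$, both constraints defining $t$ are strict. So $t=1$, and (\ref{pilot}) follows.
\end{proof}

\subsection{Appendix D}
\begin{proof}[Proof of Lemma \ref{l3}]
Write $t^\star=\z^\top\bs$ and $\zeta=\z^\top\h$, and let $\mathcal I$ be the segment between $t^\star$ and $t^\star+\zeta$. Fix a unit vector $\uu$ and put $Y=\z^\top\uu$. Note that $\nabla R(\bs)=\bm0$.

\emph{The class $\mathcal P_\ell$.} The condition $\Gamma r\le c_2$ forces $m\ge2$. Put $d=m-1$, $\Lambda=3d/\tau$ and $V=1+\ell''$. By (\ref{spline}), the function $(\ell'')^{1/d}$ is Lipschitz with constant $2A_m^{1/d}/\tau\le3/\tau$. Thus $|V'|\le\Lambda V^{1-1/d}$ almost everywhere, and in particular $\log V$ is $\Lambda$-Lipschitz. For any $t,t',t''\in\mathcal I$, we deduce that
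\begin{equation}\label{rel}
|\ell''(t)-\ell''(t')|\le\Lambda|\zeta|\,e^{\Lambda|\zeta|}\,V(t'')^{1-1/d}.
\end{equation}
We have $\sqrt d\,\Lambda r\le3\Gamma r\le3$. So \textbf{A1} and (\ref{pilot}) give
$$\|Y\|_{L^{3d}}\le C\sqrt d,\qquad\|\zeta\|_{L^{3d}}\le C\sqrt d\,r,\qquad\|e^{\Lambda|\zeta|}\|_{L^{3d}}\le2e^{Cd\Lambda^2r^2}\le C,$$
as well as $\||Y|^{2/d}\|_{L^{3d}}\le C$ and $\||\zeta|^{2/d}\|_{L^{3d}}\le Cr^{2/d}$.

Let $X=\uu^\top\HH(\bs+\h)\uu$. The risk is of class $C^2$, so \textbf{A2} implies $\HH(\bs)\succeq2\kappa\bm I$. Apply (\ref{rel}) with $t''=t^\star+\zeta$, and then H\"older's inequality:
$$2\kappa-X\le\Lambda\big(\E[V(t^\star+\zeta)Y^2]\big)^{1-1/d}\,\big\||Y|^{2/d}\zeta e^{\Lambda|\zeta|}\big\|_{L^d}\le C\,\Gamma r\,(1+X).$$
For small $c_2$, this gives $X\ge\kappa$.

Next let $t''$ minimize $V$ on $\mathcal I$. By Taylor's formula,
$$V(t'')\zeta^2\le\zeta^2+2\{\ell(t^\star+\zeta)-\ell(t^\star)-\ell'(t^\star)\zeta\}.$$
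The right side has mean $\E\zeta^2+2\mathcal D(\h)\le Cr^2$. By (\ref{rel}) and H\"older's inequality,
\begin{align*}
\E\big|\{\ell'(t^\star+\zeta)-\ell'(t^\star)-\ell''(t^\star+\zeta)\zeta\}Y\big|
&\le\Lambda\big(\E[V(t'')\zeta^2]\big)^{1-1/d}\,\big\||\zeta|^{2/d}Ye^{\Lambda|\zeta|}\big\|_{L^d}\\
&\le C\Lambda\sqrt d\,r^2\le C\,\Gamma r^2 .
\end{align*}
Taking the supremum over $\uu$ proves the second claim.

\emph{The class $\mathcal P'_\ell$.} Let $\h\ne\bm0$ be arbitrary, and put $Y'=\zeta/\|\h\|_2$. Fix $a\in\mathbb R$, and split the event $|t^\star-a|\le|\zeta|$ according to the integer part $j$ of $|t^\star-a|/\|\h\|_2$. On the $j$-th piece, $t^\star$ lies in two intervals of total length $2\|\h\|_2$. On that piece we also have $|Y'|\ge j$, and so
$$Y^2\le K^2e^{-j^2/(2K^2)}\big(e^{Y^2/K^2}+e^{Y'^2/K^2}\big).$$
Summing \textbf{A3} over $j$ gives $\E[\mathbf 1_{\{|t^\star-a|\le|\zeta|\}}Y^2]\le C\|\h\|_2$. Now
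$$|\ell''(t^\star+\zeta)-\ell''(t^\star)|\le\int\mathbf 1_{\{|t^\star-a|\le|\zeta|\}}\,|d\ell''|(a),$$
and $|d\ell''|$ has total mass $2A_m/\delta\le2\Gamma$. Hence, for all $\h$,
$$\|\HH(\bs+\h)-\HH(\bs)\|_{\rm op}\le C\,\Gamma\|\h\|_2 .$$
Since $\ell'$ is Lipschitz, $\nabla R(\bs+\h)=\int_0^1\HH(\bs+t\h)\h\,dt$. Letting $\h\to\bm0$ in \textbf{A2} gives $\HH(\bs)\succeq2\kappa\bm I$. Both claims now follow from the last display and $\|\h\|_2\le Cr$.
\end{proof}

\subsection{Appendix E}
\begin{proof}[Proof of Lemma \ref{l4}]
Each $\uu_i$ has norm at most $1/\kappa$, and hence so does $\bar\uu$. Write $\HH=\HH(\bh)$ and $\bm\xi_i=\bm S_i-\bm S_{i-1}$, and let $\E_i$ denote expectation given the steps before $i$. Then $\E_i\bm\xi_i=\HH\uu_i-\e_1$, and the choice of $\uu_i$ gives
\begin{equation}\label{black}
\bm w_i^\top\E_i\bm\xi_i\le-\|\bm w_i\|_2-\bm w_i^\top\e_1\le0 .
\end{equation}
We have $|\xi_{ij}|\le1+(A_m/\delta)|z_{ij}||\z_i^\top\uu_i|$. By \textbf{A1}, the Cauchy--Schwarz inequality and the triangle inequality for the sub-exponential norm, $\E_ie^{|\xi_{ij}|/b}\le2$. Since $\gamma b\le1$, comparing power series gives
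\begin{equation}\label{mgf}
\E_i\big[e^{\gamma|\xi_{ij}|}-1-\gamma|\xi_{ij}|\big]\le\gamma^2b^2=\log(p)/n_0 .
\end{equation}

Let $\Phi_i=\sum_j\cosh(\gamma S_{ij})$. The addition formula and $|\sinh|\le\cosh$ show that
$$\cosh(a+t)\le\cosh a+t\sinh a+(e^{|t|}-1-|t|)\cosh a .$$
By (\ref{black}) and (\ref{mgf}), $\E_i\Phi_i\le(1+\gamma^2b^2)\Phi_{i-1}$, and so $\E\Phi_{n_0}\le p^2$. With probability at least $1-p^{-2}$, we therefore have $\gamma\|\bm S_{n_0}\|_\infty\le\log(2p^4)\le5\log p$.

Let $\bm M=\sum_i(\bm\xi_i-\E_i\bm\xi_i)=\bm S_{n_0}-n_0(\HH\bar\uu-\e_1)$. By (\ref{mgf}), $\E_ie^{\pm\gamma\xi_{ij}}\le\exp(\pm\gamma\E_i\xi_{ij}+\gamma^2b^2)$, so $\E e^{\pm\gamma M_j}\le p$. Hence $\gamma\|\bm M\|_\infty\le5\log p$ with probability at least $1-2p^{-3}\ge1-p^{-2}$. Adding the two bounds and dividing by $\gamma n_0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
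Work on the event (\ref{pilot}). If $\Gamma r>c_2$, then $|\hat\beta_1-\beta_1^\star|\le Cr\le(C/c_2)\min(r,\Gamma r^2)$.

Suppose that $\Gamma r\le c_2$, so that $\min(r,\Gamma r^2)=\Gamma r^2$. Let $\h=\bh-\bs$ and $\HH=\HH(\bh)$, and let $\check R$ be the empirical risk on the third part of the sample. Then
$$\hat\theta-\beta_1^\star=(\e_1-\HH\bar\uu)^\top\h+\bar\uu^\top\{\HH\h-\nabla R(\bh)\}-\bar\uu^\top\{\nabla\check R(\bh)-\nabla R(\bh)\}.$$
By Lemma \ref{l3}, $\HH\succeq\kappa\bm I$ and the second term is at most $C\,\Gamma r^2$ in absolute value. By Lemma \ref{l4} and the $\ell_1$ bound in (\ref{pilot}), the first term is at most $Cbr^2$ in absolute value, except on an event of probability $2p^{-2}$. Here $b\le C\sqrt m/\delta\le C\,\Gamma$, because $\delta\le2$ and $\tau\le2\delta$.

Given the first two parts of the sample, the third term is a centered average of the independent variables $\ell'(\z_i^\top\bh)\z_i^\top\bar\uu$. Their sub-Gaussian norm is at most $K/\kappa$. This term is thus at most $Ct/\sqrt n$ in absolute value, except on an event of probability $2e^{-t^2}$. A union bound completes the proof.
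\end{proof}

\end{document}
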